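\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smax}{s_{\max}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{result}{Result}
\newtheorem{example}{Example}

\title{Keeping the sigmoid isometric: exact conditioning laws for wide orthogonal tanh networks during training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A critical tanh network with orthogonal weights approaches perfect dynamical isometry as its pre-activation variance $q^*$ tends to zero. Pennington, Schoenholz and Ganguli found in experiments that this isometry survives for some time into training, and that it survives best at a small \emph{nonzero} $q^*$. We prove both effects for full-batch gradient descent on all hidden weights, with square loss and a fixed dataset whose labels are not linear and whose inputs satisfy a rank condition. The width $N$ tends to infinity, and the depth $L$ lies between $(\log N)^7$ and a small power of $N$. Near the optimal $q^*$ we compute, to leading order and at every step of training, the largest singular value of the input-output Jacobian and the variance of its squared singular values. Initialization produces a bulk of width proportional to $q^*\sqrt L$. Learning the nonlinear part of the labels adds a low-rank term whose size is \emph{inversely} proportional to $q^*\sqrt L$, and this term creates an outlier at an explicit threshold. For outputs of unit variance, the peak of the largest singular value over training is minimized at $q^*\asymp L^{-1/2}N^{-1/4}$, where it equals $1+\Theta(N^{-1/4})$ with constants independent of depth. In this limit, the initialization that best preserves isometry is not the one that learns fastest.
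\end{abstract}

\section{Introduction}

Whether a deep network can be trained depends strongly on its initial weights. Classical schemes keep the average size of backpropagated signals constant across layers \cite{glorot,poole,schoenholz}. Dynamical isometry asks for more: all singular values of the input-output Jacobian should be near $1$ \cite{saxe}. Pennington, Schoenholz and Ganguli \cite{psg} showed that sigmoidal networks can have this property if their weights are orthogonal and their pre-activation variance $q^*$ is small. The same principle was later used to train networks with ten thousand layers \cite{xiao}.

The theory of such networks \emph{at initialization} is now detailed. It includes limiting spectra at large depth \cite{psg2}, a proof of asymptotic freeness \cite{collins}, and finite-width corrections \cite{day,guillen}. As far as conditioning is concerned, it favours the smallest possible $q^*$. The last experiment of \cite{psg}, reported in its Figure~6, points elsewhere. Isometry persisted for a while and then degraded, and it was maintained best at an intermediate value of $q^*$.

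Much less has been proved about the Jacobian during training. Hu, Xiao and Pennington \cite{hu} showed that approximate isometry persists in wide deep \emph{linear} networks, which have no parameter like $q^*$. For nonlinear networks with fixed hyperparameters, the tangent kernel \cite{jacot} is constant at infinite width and is the same for orthogonal and Gaussian weights \cite{huang}. Other work relates the Jacobian to the Fisher information \cite{sokol}, or studies the separation of its singular values in gated product models \cite{haas}. Outliers created by training have been studied in the weights and feature matrices of two-layer networks \cite{ba,wang}. We know of no earlier computation of the leading-order conditioning of a deep nonlinear Jacobian along a whole training run, and of no derivation of the optimum seen in \cite{psg}.

Three questions therefore remain. How do the two measures of conditioning used in \cite{psg} evolve under gradient descent? Why can a more isometric start lead to a less isometric network? Which $q^*$ is best, and how does it depend on depth, width and data? We answer them for wide tanh networks trained on a fixed dataset, under the assumptions of Sections~\ref{sec:setup} and~\ref{sec:review}. The discussion summarizes the answers and their limits. Proofs are in the supplemental material.

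\section{Theoretical Results}

We follow two statistics of the Jacobian $J$ through training. The first is its largest singular value $\smax$. The second is the variance $\sigma^2_{JJ^T}$ of the empirical eigenvalue distribution of $JJ^T$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\sym A=(A+A^T)/2$.

\subsection{Problem setup}\label{sec:setup}

The network has width $N$, depth $L$ and nonlinearity $\phi=\tanh$:
\begin{equation}
x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}+b^l,\qquad J=\frac{\partial x^L}{\partial x^0}.
\end{equation}
Initially $W^l=\sigma_wO^l$ and $b^l=\sigma_b\beta_l$, with independent Haar orthogonal matrices $O^l$ and standard Gaussian vectors $\beta_l$. We abbreviate $q^*$ to $q\in(0,1]$ and put $\nu=\E\,\phi(\sqrt qZ)^2$, where $Z$ is standard normal.

Identify $\R^d$ with a subspace of $\R^N$. A unit vector $u\in\R^d$ enters the network as $x^0=\sqrt{N\nu}\,u$, and the prediction is
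\begin{equation}
f(u)=\frac{a_0\cdot x^L}{\eps\sqrt{N\nu}},
\end{equation}
where $a_0$ is an independent uniform unit vector. The parameter $\eps$ sets the output scale, as in \cite{chizat}. The choice $\eps=N^{-1/2}$ gives initial outputs of asymptotically unit variance. Since we divide by $\sqrt\nu$, a small $q$ does not make the outputs small.

The data are unit vectors $u_1,\dots,u_n\in\R^d$ with labels $y\in\R^n$. All the matrices $W^l$ are trained by gradient descent on $\frac12\sum_i(f(u_i)-y_i)^2$, with learning rate $\eta\sigma_w^2\eps^2/L$ for a fixed $\eta\in(0,1/n]$. The biases and the readout are not trained. We write $f_t\in\R^n$ for the predictions after $t$ steps. The Jacobian is evaluated at a fixed unit vector $u\in\R^d$, the \emph{probe}, which may be a training input.

Let $Q_{ij}=u_i\cdot u_j$, and let $P$ be the orthogonal projection onto $\ker Q=\{w:\sum_iw_iu_i=0\}$. Then $Py$ is the part of the labels that no linear function fits. With $Q^{\circ3}$ the entrywise cube, define
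\begin{equation}
K=P\Big(\tfrac43Q^{\circ3}+\tfrac23\one\one^T\Big)P .
\end{equation}
Our assumption on the data is
\begin{equation}\label{eq:data}
Py\ne0,\qquad K\text{ is positive definite on }\ker Q .
\end{equation}
Inverses of $K$ are taken on $\ker Q$. Condition \eqref{eq:data} holds for almost every dataset with $d<n\le\binom{d+2}{3}$, because the tensors $u_i^{\otimes3}$ are then linearly independent.

\subsection{Review of signal propagation}\label{sec:review}

On the critical line \cite{poole,schoenholz,psg}, the fixed-point variance $q$ determines both scales:
\begin{equation}\label{eq:crit}
\sigma_w^{2}=\frac1{\E\,\phi'(\sqrt qZ)^2}=1+2q+O(q^2),\qquad
\sigma_b^2=q-\sigma_w^2\nu=\tfrac43q^3+O(q^4).
\end{equation}
For small $q$, free probability gives $\sigma^2_{JJ^T}\approx8Lq^2$ at initialization \cite{psg,psg2}. The natural measure of distance from isometry is therefore
\begin{equation}
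\tau=q\sqrt L .
\end{equation}

We fix the data, the probe, $\eta$ and a number $\delta\in(0,1/20]$, and let $N\to\infty$ with
\begin{equation}\label{eq:regime}
(\log N)^7\le L\le N^{c_0},\qquad N^{-1+10\delta}\le\eps\le N^{-10\delta}.
\end{equation}
Here $c_0>0$ is a sufficiently small constant that depends only on the fixed quantities. The parameters $L$, $\eps$ and $q$ may all vary with $N$.

\subsection{The Jacobian during training}

At step $t$, define a rescaled time $s$, a vector $w_t\in\ker Q$ and a scale $\theta_t$ by
\begin{equation}\label{eq:w}
s=\eta\tau^2t,\qquad \alpha(s)=K^{-1}(I-e^{-sK})Py,\qquad w_t=\frac\eps\tau\,\alpha(s),\qquad\theta_t=\frac\eps\tau\min(1,s).
\end{equation}
By \eqref{eq:data}, $|w_t|\asymp\theta_t$.

For $w\in\ker Q$ let $T_w=\sum_iw_iu_i^{\otimes3}$. On pairs $(v_0,v)\in\R\times\R^d$ with $v\perp u$, consider the quadratic form
\begin{equation}\label{eq:Gamma}
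\Gamma(v_0,v)=2\tau^2(v_0^2+|v|^2)+2\tau v_0T_w(u,u,v)+\frac{|T_w|^2+2(\one^Tw)^2}{18}\,v_0^2+\frac{|T_w(v,\cdot,\cdot)|^2}{6}.
\end{equation}
Let $\gamma$ be its largest eigenvalue, and set
\begin{equation}\label{eq:Lambda}
\Lambda(\tau,w)=\begin{cases}2\sqrt2\,\tau,&\gamma\le4\tau^2,\\[2pt] \gamma/\sqrt{\gamma-2\tau^2},&\gamma>4\tau^2.\end{cases}
\end{equation}
This function is continuous and homogeneous of degree one.

\begin{result}\label{res:main}
Assume \eqref{eq:data}, \eqref{eq:regime} and $0<q\le N^\delta\sqrt\eps$. With probability tending to one, the following hold uniformly over all steps $t$ with $\theta_t\le N^{-\delta}$. Put $\rho_t=\tau+\theta_t+\sqrt\eps$.
\begin{enumerate}
\item[(a)] The nonlinear part of the residual is $P(y-f_t)=e^{-sK}Py+o(1)$.
\item[(b)] Every singular value of $J$ is $1+o(1)$, and
\begin{equation}\label{eq:var}
\sigma_{JJ^T}=\Big(8\tau^2+\frac{4}{3N}\,w_t^TKw_t\Big)^{1/2}+o\Big(\tau+\frac{\rho_t}{\sqrt N}\Big).
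\end{equation}
\item[(c)] For each fixed $R$, at the steps with $\theta_t\le R\tau$,
\begin{equation}\label{eq:smax}
\smax=1+\Lambda(\tau,w_t)+o(\rho_t).
\end{equation}
At the other steps the right side is a lower bound. At most $d+1$ singular values exceed $1+2\sqrt2\,\tau+o(\rho_t)$.
\end{enumerate}
If $\eps/\tau\le N^{-\delta}$, then every step is covered and the training loss tends to zero.
\end{result}

The most interesting case is $\tau\asymp\sqrt\eps$, where eqn.~\eqref{eq:smax} is exact to leading order at all times. Since $|w_t|=O(\eta t\eps\tau)$, we have $\gamma\le4\tau^2$ for a number of steps of order $1/(\eta\eps)$. During this period $\smax-1$ keeps its initial value to leading order, although the network is already learning. An outlier appears when $\gamma$ crosses $4\tau^2$, which happens if $\tau/\sqrt\eps$ is small enough. This is a transition of the type found by Baik, Ben Arous and P\'ech\'e \cite{bbp}, with training time as the parameter.

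\subsection{Outline of the derivation}

For small $q$ the network is a linear map plus a nonlinear correction of relative size $\tau$. Only the correction can fit $Py$. To produce an output of a given size from it, gradient descent must move the weights by an amount proportional to $1/\tau$. This movement enters the Jacobian at first order. In a suitable basis it alters a few rows and columns of a large random matrix, and $\Gamma$ is their Gram form.

The usual tangent kernel argument compares the drift of the kernel with its smallest eigenvalue. That is not enough here. At $\tau\asymp\sqrt\eps$ the smallest normalized eigenvalue is of order $\eps$, while the gradients change by a relative amount of order $\sqrt\eps$. We use instead that the linear part of the network cancels exactly on $\ker Q$, whatever the weights. To control what remains, we must show that training does not concentrate activity on a few neurons. We do so by confining the whole trajectory near a nested family of subspaces that are spread over the neurons of every layer.

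\section{The optimal initialization}

We measure how well isometry is maintained by the worst value that each statistic takes during training:
\begin{equation}
\Delta=\sup_{t\ge0}\,(\smax-1),\qquad V=\sup_{t\ge0}\,\sigma^2_{JJ^T}.
\end{equation}
Let $Y^2=(Py)^TK^{-1}Py$. The next result covers all $q\in(0,1]$. Its limits hold in probability.

\begin{result}\label{res:opt}
Assume \eqref{eq:data} and \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Suppose $\tau/\sqrt\eps\to\kappa\in[0,\infty]$. Then $\Delta/\sqrt\eps\to D(\kappa)$, where $D(0)=D(\infty)=\infty$ and
\[
D(\kappa)=\sup_{s\ge0}\Lambda\big(\kappa,\alpha(s)/\kappa\big)\qquad(0<\kappa<\infty).
\]
The function $D$ is continuous and $D(\kappa)\asymp\kappa+1/\kappa$. Hence it attains its minimum at some $\kappa_*\in(0,\infty)$, which corresponds to $q=\kappa_*\sqrt{\eps/L}$.
\item[(b)] Suppose $\eps\le N^{-1/2-4\delta}$ and $\tau N^{1/4}/\sqrt\eps\to\kappa\in[0,\infty]$. Then
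\[
\frac{\sqrt N}{\eps}\,V\to8\kappa^2+\frac{4Y^2}{3\kappa^2}.
\]
The minimum corresponds to $q=(\eps^2Y^2/6N)^{1/4}L^{-1/2}$. At this value, training asymptotically doubles $\sigma^2_{JJ^T}$.
\end{enumerate}
\end{result}

For $\eps=N^{-1/2}$, part (a) places the optimum at $q\asymp L^{-1/2}N^{-1/4}$, with $\Delta\asymp N^{-1/4}$. In part (b), for $0<\kappa<\infty$, the initial variance and the variance added by training have product $32\eps^2Y^2/(3N)$ to leading order. This product depends on neither $q$ nor $L$, so reducing one factor raises the other.

\begin{example}
Let the probe be orthogonal to all training inputs (enlarging $d$ if necessary). The cross term in eqn.~\eqref{eq:Gamma} vanishes, so $\gamma=2\tau^2+\mu(w)^2$ with
\[
\mu(w)^2=\max\Big\{\frac{|T_w|^2+2(\one^Tw)^2}{18},\ \max_{|v|=1}\frac{|T_w(v,\cdot,\cdot)|^2}{6}\Big\}.
\]
Put $\mu_*=\sup_s\mu(\alpha(s))$. Then $D(\kappa)=\mu_*/\kappa+2\kappa^3/\mu_*$ if $\kappa^2\le\mu_*/\sqrt2$, and $D(\kappa)=2\sqrt2\,\kappa$ otherwise. The unique optimum is
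\[
q=6^{-1/4}\sqrt{\mu_*\eps/L},\qquad\Delta=\big(\tfrac43\,6^{1/4}+o(1)\big)\sqrt{\mu_*\eps}.
\]
It lies on the side of the transition where an outlier does appear.
\end{example}

\begin{example}
The unnormalized readout $f=a_0\cdot x^L$ corresponds to $\eps=(N\nu)^{-1/2}$, so that $\eps/\tau\asymp(NLq^3)^{-1/2}$. Take $\delta=1/50$ and $N^{-1/2}\le q\le1$. By Result~\ref{res:main}, eqn.~\eqref{eq:lower} and Result~\ref{res:large}, the order of $\Delta$ is smallest when $\tau\asymp\eps/\tau$, that is, at $q\asymp(NL^2)^{-1/5}$.
\end{example}

\section{Discussion}

We have extended the calculation of $\smax$ and $\sigma^2_{JJ^T}$ from initialization to the whole of training, for wide orthogonal tanh networks near their optimal $q^*$. Two terms compete. The random nonlinearity present at the start spreads the spectrum by an amount of order $q^*\sqrt L$. Gradient descent must amplify that same nonlinearity to fit the labels, which costs an amount of order $\eps/(q^*\sqrt L)$. This competition yields an initial period of persistence, a later outlier, and a nonzero optimum. At the optimum for $\smax$, neither the conditioning nor the time scale of learning depends on depth, within the range \eqref{eq:regime}.

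In the experiments of \cite{psg}, the $q^*$ that best maintained isometry also learned fastest. That coincidence does not hold in our limit. By Result~\ref{res:main}(a), the nonlinear part of the labels is learned on the time scale $1/(\eta Lq^2)$, which keeps decreasing as $q$ passes through the optimum.

The results do not cover those experiments themselves, which used stochastic gradients, a large dataset and a depth comparable to the width. We have proved nothing about test error. We have also located the optimum for the variance only when $\eps\le N^{-1/2-4\delta}$. For $\eps\ge N^{-1/2}$, balancing the two terms of eqn.~\eqref{eq:var} would need $\theta_t$ of order one or more, which is outside our analysis. That regime, and datasets that grow with the width, are natural next steps.

\newpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}
\setcounter{equation}{0}\setcounter{section}{0}
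\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation and a change of frame}

Constants $c,C>0$, and those in $O(\cdot)$, depend only on the fixed quantities. We write $X\lesssim X'$ for $X\le L^CX'$. Since $L\ge\log N$, this absorbs logarithms. Put
\[
h=N^{-\delta/2},\qquad k=\lceil1/\delta\rceil .
\]
Finitely many exponents $C$ occur below, and none depends on $c_0$. We choose $c_0$ so that $L^C\le h^{-1/2}$ for all of them. ``With high probability'' means with probability tending to one. Until Section~\ref{sec:opt} we assume $q\le N^\delta\sqrt\eps$, which implies $q\le h^2$.

Let $U_l=O^l\cdots O^1$, $U_0=I$ and $a=U_L^Ta_0$. The matrices $U_1,\dots,U_L$ are independent and Haar distributed, and $a$ is an independent uniform unit vector. Let $e$ be the normalized projection of $a$ onto $(\R^d)^\perp$, and let $S=\R^d\oplus\R e$.

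Write $W^l=\sigma_wU_l(I+A_l)U_{l-1}^T$. The parameter is the tuple $A=(A_1,\dots,A_L)$, with $|A|^2=\sum_l|A_l|^2$, and it starts at zero. Define $\psi_q$ and $\psi_0$ by
\[
\nu^{-1/2}\phi(\sigma_w\sqrt\nu\,g+\sigma_b\beta)=g+q\psi_q(g,\beta),\qquad
\psi_0(g,\beta)=g-\tfrac13g^3+\tfrac2{\sqrt3}\beta .
\]
Primes denote derivatives in $g$. On the square $|g|,|\beta|\le\log N$, Taylor's theorem and eqn.~\eqref{eq:crit} give
\begin{equation}\label{eq:taylor}
|\psi_q-\psi_0|+|\psi_q'-\psi_0'|\lesssim q,\qquad|\psi_q|+|\psi_q'|+|\psi_q''|\lesssim1 .
\end{equation}
On the same square, $\psi_q$ and $\psi_q'$ are within $h^{k+1}$ of polynomials in $(g,\beta)$ whose degree is at most a constant $D_0=D_0(\delta)$. This follows by truncating the series of $\tanh$, since $q\le h^2$.

With functions applied coordinatewise, set
\[
F^q_m(v)=N^{-1/2}U_m^T\psi_q(\sqrt NU_mv,\beta_m),\qquad
M_m^q(v)=U_m^T\operatorname{diag}\big(\psi_q'(\sqrt NU_mv,\beta_m)\big)U_m .
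\]
We write $F_m$ and $M_m$ when $\psi_0$ replaces $\psi_q$. In terms of $z^l=U_l^Tx^l/\sqrt{N\nu}$, the network with input $u$ is
\begin{equation}\label{eq:net}
z^0=u,\qquad v^l=(I+A_l)z^{l-1},\qquad z^l=v^l+qF_l^q(v^l).
\end{equation}
Its Jacobian is $J=U_L\tilde J$, where $\tilde J$ is the ordered product of the factors $(I+qM_l^q(v^l))(I+A_l)$.

Let $\Phi_i(A)=a\cdot z^L$ for the input $u_i$. Define $E=(I-P)+\tau P$ and $\Psi=E^{-1}\Phi$. Gradient descent becomes
\begin{equation}\label{eq:gd}
A(t+1)=A(t)-\frac\eta L\,D\Psi(A(t))^TEr_t,\qquad r_t=\Phi(A(t))-\eps y=\eps(f_t-y).
\end{equation}
We will approximate $D\Psi^T$ by the linear map $G$ given by
\begin{equation}\label{eq:G}
(Gw)_l=e\Big(\sum_iw_iu_i\Big)^T+\frac1{\sqrt L}\sum_i(Pw)_i\Big[\sum_{m<l}eF_m(u_i)^T+\sum_{m\ge l}M_m(u_i)e\,u_i^T\Big].
\end{equation}
Finally, let $B(w)=\sym L^{-1}\sum_l(Gw)_l$. For $w\in\ker Q$ this equals $L^{-1/2}\sum_mB_m(w)$, where
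\begin{equation}\label{eq:B}
B_m(w)=\sym\sum_iw_i\Big[\big(1-\tfrac mL\big)eF_m(u_i)^T+\tfrac mL\,M_m(u_i)e\,u_i^T\Big].
\end{equation}

\section{Properties of the initialization}

For $x\in S$ put $g_{m,x}=\sqrt NU_mx$. Let $(g_x)_{x\in S}$ be centred Gaussian variables with $\E g_xg_{x'}=x\cdot x'$, and let $\beta$ be an independent standard normal variable. For a polynomial $\pi$ in these variables, define the vector
\[
[\pi]_m=N^{-1/2}U_m^T\pi(g_m,\beta_m).
\]
Thus, for $x,x'\in S$, we have $x=[g_x]_m$, $F_m(x)=[\psi_0(g_x,\beta)]_m$ and $M_m(x)x'=[(1-g_x^2)g_{x'}]_m$.

We will use the following \emph{invariance}. Given $a$, let $V_1,\dots,V_L$ be independent, equal to the identity on $S$ and Haar orthogonal on $S^\perp$. Replacing each $U_m$ by $U_mV_m$ preserves the joint law and leaves $g_m$ unchanged. It replaces $[\pi]_m$ by $V_m^T[\pi]_m$, and it conjugates $M_m(x)$ and $B_m(w)$ by $V_m$.

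\begin{result}\label{res:init}
With high probability the following hold for all $m\ne m'$ and all polynomials $\pi,\pi'$ of degree at most three with bounded coefficients.
\begin{enumerate}
\item[(i)] $|a-e|\lesssim N^{-1/2}$. The entries of $\beta_m$, and of $g_{m,x}$ for unit $x\in S$, are $O(\sqrt{\log N})$.
\item[(ii)] $|[\pi]_m\cdot[\pi']_m-\E\pi\pi'|\lesssim N^{-1/2}$.
\item[(iii)] The projections of $[\pi]_m$ and $[\pi']_{m'}$ onto $S^\perp$ have inner product $\lesssim N^{-1/2}$ in absolute value, and $|\tr M_m(u)M_{m'}(u)|\lesssim1$.
\item[(iv)] $L^{-1}G^TG=Q+K+o(1)$ and $|B(w)|=O(|w|)$. For $w\in\ker Q$, $|B(w)|^2=(\frac13+o(1))\,w^TKw$.
\end{enumerate}
\end{result}

\begin{proof}
In an orthonormal basis of $S$, we may write $\sqrt NU_m|_S=Z(Z^TZ/N)^{-1/2}$, with $Z$ a standard Gaussian $N\times(d+1)$ matrix. Gaussian tail bounds give (i). By Chebyshev's inequality, the average of a fixed monomial over the rows of $(Z,\beta_m)$ is within $LN^{-1/2}$ of its mean, except with probability $O(L^{-2})$. This applies also to the entries of $Z^TZ/N$. A union bound over $m$ gives (ii).

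For (iii), use the invariance, and put $N'=\dim S^\perp$. If $x,x'\in S^\perp$, then $\E(x\cdot V_mx')^2=|x|^2|x'|^2/N'$. If $H,H'$ are symmetric matrices on $S^\perp$, then $\tr(HV_m^TH'V_m)$ has mean $\tr H\tr H'/N'$ and variance $O(|H|^2|H'|^2/N^2)$. The variance bound holds because the traceless symmetric matrices form an irreducible representation of the orthogonal group. By (i) and (ii), $\|M_m(u)\|\lesssim1$ and $|\tr M_m(u)|\lesssim\sqrt N$. The blocks that meet $S$ have bounded rank and contribute $\lesssim1$ to the trace. Chebyshev's inequality and a union bound give (iii).

For unit $x,x'\in\R^d$, and $v\in\R^d$ orthogonal to $u$, the Hermite relations give
\begin{equation}\label{eq:moments}
\begin{gathered}
\E\,\psi_0(g_x,\beta)\psi_0(g_{x'},\beta)=\tfrac23(x\cdot x')^3+\tfrac43,\qquad
\E(1-g_x^2)(1-g_{x'}^2)=2(x\cdot x')^2,\\
\E\,\psi_0(g_x,\beta)(1-g_u^2)g_v=2(x\cdot u)^2(x\cdot v).
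\end{gathered}
\end{equation}
Both $\psi_0(g_x,\beta)$ and $(1-g_x^2)g_e$ are orthogonal to every linear function of $g$. So the components of $F_m(u_i)$ and $M_m(u_i)e$ in $S$ are $\lesssim N^{-1/2}$. For unit $w\in\ker Q$, consider the $2L$ matrices
\[
\sum_iw_i\,eF_m(u_i)^T,\qquad\sum_iw_iM_m(u_i)e\,u_i^T .
\]
Up to errors $\lesssim N^{-1/2}$, they are orthogonal to each other, to all their transposes, and to the matrices $ex^T$ with $x\in\R^d$. Up to the same errors their squared norms are
\[
n_1=\tfrac23|T_w|^2+\tfrac43(\one^Tw)^2,\qquad n_2=2|T_w|^2 .
\]
Note that $n_1+n_2=2w^TKw$. Averaging over $l$ in eqn.~\eqref{eq:G} gives each of $n_1,n_2$ the weight $\frac12+O(1/L)$, and the first term of eqn.~\eqref{eq:G} contributes $Q$. In eqn.~\eqref{eq:B} each has the weight $\frac13+O(1/L)$, and symmetrization halves the total. This proves (iv).
\end{proof}

We now build the subspaces that will confine training. Let $\cM_0=S$. Let $\cM_{j+1}$ be the span of all vectors $U_m^T\xi$, where $m\le L$ and $\xi$ is a coordinatewise product of at most $D_0+1$ vectors from $U_m\cM_j\cup\{\beta_m\}$. The empty product is allowed. The spaces increase, and
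\[
\dim\cM_{j+1}\le L(\dim\cM_j+2)^{D_0+1},\qquad\text{so}\qquad\dim\cM_k\lesssim1 .
\]

\begin{result}\label{res:deloc}
With high probability, $\sqrt N\,|U_mv|_\infty\lesssim|v|$ for all $v\in\cM_k$ and all $m\le L$.
\end{result}

\begin{proof}
We reveal the matrices one vector at a time, as in the conditioning method of \cite{bolthausen,lu}. Start by revealing $a$ and the $\beta_m$. At any later stage $U_m$ is known on a subspace $\mathcal I_m$, with image $\mathcal O_m$. Given the past, the restrictions $U_m:\mathcal I_m^\perp\to\mathcal O_m^\perp$ are independent uniform isometries.

To reveal $U_mv$ for a known $v\notin\mathcal I_m$, we need one uniform direction in $\mathcal O_m^\perp$. We obtain it by projecting the next unused vector $\zeta$ from a list of independent standard Gaussian vectors reserved for layer $m$. This replaces $\mathcal O_m$ by $\mathcal O_m+\R\zeta$. Revealing $U_m^T\xi$ for a known $\xi$ uses separate randomness and replaces $\mathcal O_m$ by $\mathcal O_m+\R\xi$.

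For $j=0,\dots,k-1$, first reveal every $U_m$ on a basis of $\cM_j$. Then reveal $U_m^T$ on a spanning set of the products that define $\cM_{j+1}$. Finally reveal every $U_m$ on $\cM_k$. Each layer uses $\lesssim1$ vectors of its list. By induction on $j$, every vector of the final $\mathcal O_m$ is a coordinatewise polynomial, of degree at most $D_1=(D_0+1)^k$, in $\beta_m$ and these Gaussian vectors. The coefficients are random, so we need a bound for all such polynomials at once.

Let $\omega_1,\dots,\omega_N$ be the independent Gaussian rows formed by $\beta_m$ and the first $L^C$ vectors of the list. Let $H_1,\dots,H_b$ be the normalized Hermite polynomials of degree at most $D_1$ in these variables, so $b\lesssim1$. Their fourth moments are $O(1)$. Hence their empirical Gram matrix $\hat I$ satisfies $\E|\hat I-I|^2=O(b^2/N)$. With high probability, for all layers, $\hat I\succeq I/2$ and $|H_i(\omega_j)|\lesssim1$ for all $i,j$. For any $\pi=\sum_ic_iH_i$ we then have
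\[
\max_j|\pi(\omega_j)|\lesssim|c|\le\Big(\frac2N\sum_j\pi(\omega_j)^2\Big)^{1/2}.
\]
Since $U_m\cM_k\subset\mathcal O_m$, the claim follows.
\end{proof}

\section{The trajectory of gradient descent}

We work on the events of Results~\ref{res:init} and~\ref{res:deloc}. Let $\Pi_j$ be the orthogonal projection onto $\cM_j$. Let $\cA_j$ be the space of tuples with $A_l=\Pi_jA_l\Pi_j$ for all $l$. Define the convex set
\[
\cT=\big\{A:\ |A|\le h,\ \ \dist(A,\cA_j)\le h^{j+1}\text{ for }1\le j\le k\big\}.
\]

\begin{result}\label{res:tube}
For all $A\in\cT$, $w\in\R^n$ and $0\le j<k$,
\begin{equation}\label{eq:tube}
|D\Psi(A)^Tw-Gw|\lesssim h|w|,\qquad\dist\big(D\Psi(A)^Tw,\cA_{j+1}\big)\lesssim h^{j+1}|w|.
\end{equation}
Moreover $\|\tilde J-I\|\lesssim h$, and
\begin{equation}\label{eq:JJ}
\tilde J\tilde J^T=I+2\sum_l\big(qM_l(u)+\sym A_l\big)+\mathcal E,\qquad
\|\mathcal E\|\lesssim h(|A|+q),\quad|\mathcal E|\lesssim h(|A|+q\sqrt N).
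\end{equation}
\end{result}

\begin{proof}
Let $R_{l,m}=(I+A_l)\cdots(I+A_{m+1})$, with $R_{m,m}=I$. Then $\|R_{l,m}-I\|\lesssim h$. If $A$ is replaced by its projection onto $\cA_j$, these products and their transposes preserve $\cM_j$. Hence, for $R$ equal to any $R_{l,m}$ or $R_{l,m}^T$,
\begin{equation}\label{eq:R}
\dist(Rx,\cM_j)\lesssim\dist(x,\cM_j)+h^{j+1}|x|\qquad(0\le j\le k).
\end{equation}
In the next two steps, $u$ denotes any training input or the probe.

\emph{Forward pass.} By eqn.~\eqref{eq:net},
\begin{equation}\label{eq:fwd}
v^l=R_{l,0}u+q\sum_{m<l}R_{l,m}F_m^q(v^m).
\end{equation}
Let $l_0$ be the first layer with $\sqrt N|U_lv^l|_\infty>\log N$, and let $l_0=\infty$ if there is none. For $m<l_0$ we have $|F^q_m(v^m)|\lesssim1$. So $|v^l-u|\lesssim h$ for $l\le l_0$. This gives the case $j=0$ of the claim
\begin{equation}\label{eq:ind}
\dist(v^l,\cM_j)\lesssim h^{j+1}\qquad\text{for all layers }l\le l_0 .
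\end{equation}

Suppose the claim holds for some $j<k$. Take $m<l_0$ and put $\tilde v=\Pi_jv^m$. Then $\tilde v-u\in\cM_j$ and $|\tilde v-u|\lesssim h$. By Results~\ref{res:init}(i) and~\ref{res:deloc}, the entries of $\sqrt NU_m\tilde v$ are at most $\log N$ in absolute value. So eqn.~\eqref{eq:taylor} gives $|F_m^q(v^m)-F_m^q(\tilde v)|\lesssim h^{j+1}$. Replacing $\psi_q$ by its polynomial approximation shows that $F_m^q(\tilde v)$ is within $h^{k+1}$ of $\cM_{j+1}$. Therefore
\begin{equation}\label{eq:Fdist}
\dist(F_m^q(v^m),\cM_{j+1})\lesssim h^{j+1}.
\end{equation}
Eqns.~\eqref{eq:R} and \eqref{eq:fwd}, with $q\le h$, now give the claim for $j+1$. The induction has only $k$ steps, so the exponent of $L$ stays bounded.

Apply Result~\ref{res:deloc} to $\Pi_kv^l-u$, and eqn.~\eqref{eq:ind} to the remainder. This yields
\begin{equation}\label{eq:sup}
\sqrt N|U_l(v^l-u)|_\infty\lesssim h+\sqrt Nh^{k+1}\le2h .
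\end{equation}
Hence $l_0=\infty$. By eqn.~\eqref{eq:taylor}, for every $m$,
\begin{equation}\label{eq:close}
|F_m^q(v^m)-F_m(u)|\lesssim h,\qquad\|M_m^q(v^m)-M_m(u)\|\lesssim h .
\end{equation}

\emph{Backward pass.} The gradient $p^l$ of $a\cdot z^L$ with respect to $z^l$ satisfies
\begin{equation}\label{eq:bwd}
p^l=R_{L,l}^Ta+q\sum_{m>l}R_{m,l}^TM_m^q(v^m)p^m .
\end{equation}
The distances of the factors of $\tilde J$ from the identity sum to $\lesssim h$, so $|p^l-a|\lesssim h$. Suppose $\dist(p^m,\cM_j)\lesssim h^{j+1}$ for all $m$ and some $j<k$. This holds for $j=0$ because $a\in S$. With $\tilde p=\Pi_jp^m$ and $\tilde v=\Pi_jv^m$,
\[
|M_m^q(v^m)p^m-M_m^q(\tilde v)\tilde p|\lesssim|p^m-\tilde p|+\sqrt N|U_m\tilde p|_\infty|v^m-\tilde v|\lesssim h^{j+1}.
\]
The polynomial approximation of $\psi_q'$ then gives
\begin{equation}\label{eq:Mdist}
\dist(M_m^q(v^m)p^m,\cM_{j+1})\lesssim h^{j+1}.
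\end{equation}
Eqns.~\eqref{eq:R} and \eqref{eq:bwd} carry the hypothesis to $j+1$. So eqn.~\eqref{eq:Mdist} holds for all $j<k$.

\emph{Gradients.} Fix $l$, and mark the input $u_i$ by a subscript. Then $\nabla_{A_l}\Phi_i=(R_{L,l}^Ta+q\zeta_i)(R_{l-1,0}u_i+q\xi_i)^T$, where
\[
\xi_i=\sum_{m<l}R_{l-1,m}F_m^q(v_i^m),\qquad\zeta_i=\sum_{m\ge l}R_{m,l}^TM_m^q(v_i^m)p_i^m .
\]
Since $\sum_i(Pw)_iu_i=0$, the factor $1/\tau$ in $E^{-1}$ drops out of the leading term:
\[
(D\Psi^Tw)_l=R_{L,l}^Ta\Big(R_{l-1,0}\sum_iw_iu_i\Big)^T+\sum_i(qE^{-1}w)_i\Big[R_{L,l}^Ta\,\xi_i^T+\zeta_i(R_{l-1,0}u_i+q\xi_i)^T\Big].
\]
Here $qE^{-1}=q(I-P)+L^{-1/2}P$ is bounded, however small $q$ is. By eqns.~\eqref{eq:R}, \eqref{eq:Fdist} and \eqref{eq:Mdist}, the vectors $R_{L,l}^Ta$, $R_{l-1,0}u_i$, $\xi_i$ and $\zeta_i$ have norm $\lesssim1$ and distance $\lesssim h^{j+1}$ from $\cM_{j+1}$. This proves the second bound in eqn.~\eqref{eq:tube}. The first follows from eqn.~\eqref{eq:close} and $\|R_{l,m}-I\|+|p^m_i-e|\lesssim h$.

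\emph{Jacobian.} The matrix $\tilde J\tilde J^T$ is a product of $4L$ factors $I+X_i$ with $\sum_i\|X_i\|\lesssim h$. In either the operator or the Frobenius norm, the terms of degree two and higher total at most $2\sum_i\|X_i\|$ times the sum of the norms of the $X_i$. Together with eqn.~\eqref{eq:close}, this gives eqn.~\eqref{eq:JJ}. The same expansion gives $\|\tilde J-I\|\lesssim h$.
\end{proof}

\begin{result}\label{res:traj}
With high probability, uniformly over the steps with $\theta_t\le N^{-\delta}$, we have $A(t)\in\cT$, $|A(t)|\lesssim\theta_t+\sqrt\eps$, and
\[
Pr_t=-\eps e^{-sK}Py+o(\eps),\qquad\Big|\sym\sum_lA_l(t)-B(w_t)\Big|=o(\theta_t+\sqrt\eps).
\]
If $\eps/\tau\le N^{-\delta}$, then $r_t\to0$ as $t\to\infty$.
\end{result}

\begin{proof}
Write $r'_t=(I-P)r_t$ and $r''_t=Pr_t$. At $A=0$ we have $|z_i^L-u_i|\lesssim q$, and $a$ is independent of these vectors. So with high probability $|\Phi(0)|\lesssim N^{-1/2}$ and $|P\Phi(0)|\lesssim qN^{-1/2}$. By eqn.~\eqref{eq:regime}, $\eps+N^{-1/2}\le2N^{-5\delta}\sqrt\eps$. Since also $\tau\lesssim N^\delta\sqrt\eps$,
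\begin{equation}\label{eq:r0}
|r_0'|=o(\sqrt\eps),\qquad\tau|r_0'|=o(\eps),\qquad r_0''=-\eps Py+o(\eps).
\end{equation}

\emph{Length of the path.} Suppose $A(0),\dots,A(t)\in\cT$. For $j<t$, integrate $D\Psi$ along the segment from $A(j)$ to $A(j+1)$, which lies in $\cT$. Results~\ref{res:init}(iv) and~\ref{res:tube} give
\[
r_{j+1}=r_j-\eta E(Q+K+\mathcal E_j)Er_j,\qquad\|\mathcal E_j\|\le\omega,
\]
for a deterministic $\omega=o(1)$. Put $\ell_j=|r_j'|+\tau|r_j''|$. Then
\begin{equation}\label{eq:rec}
|r'_{j+1}-(I-\eta Q)r_j'|\le\eta\omega\ell_j,\qquad|r''_{j+1}-(I-\eta\tau^2K)r_j''|\le\eta\tau\omega\ell_j .
\end{equation}
Let $\lambda>0$ be the least eigenvalue of $Q+K$. Define
\[
S'_t=\eta\sum_{j<t}|r'_j|,\qquad S''_t=\eta\tau\sum_{j<t}|r_j''|,\qquad S_t=S'_t+S''_t .
\]
Since $\eta\|Q\|\le1$ and $\tau=o(1)$, summing eqn.~\eqref{eq:rec} gives
\[
|r'_t|+\lambda S'_t\le|r_0'|+\omega S_t,\qquad|r''_t|+\lambda\tau S''_t\le|r_0''|+\omega\tau S_t .
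\]
The first inequality yields $|r_t'|+S'_t\le C(|r_0'|+\omega S''_t)$. Substituting in the second and using eqn.~\eqref{eq:r0} yields $|r''_t|+\tau S''_t\le C\eps$. The same holds at all earlier steps, so also $S''_t\le C\eta\tau t\eps$. Therefore
\begin{equation}\label{eq:length}
S''_t=O(\theta_t),\qquad|r'_t|+S'_t=o(\theta_t+\sqrt\eps).
\end{equation}

\emph{The path stays in $\cT$.} If $\theta_{t+1}\le N^{-\delta}=h^2$, these bounds give $S_{t+1}=S_t+\eta\ell_t=O(h^2)$. Summing eqn.~\eqref{eq:gd} and using eqn.~\eqref{eq:tube},
\[
|A(t+1)|\lesssim h^2,\qquad\dist(A(t+1),\cA_{j+1})\lesssim h^{j+3}\quad(0\le j<k).
\]
Each bound has a spare factor $h$, which absorbs $L^C$. So $A(t+1)\in\cT$, and the induction continues. We also get $|A(t)|\lesssim S_t=O(\theta_t+\sqrt\eps)$. If $\eps/\tau\le N^{-\delta}$, the induction never stops and $S_t$ is bounded, so $r_t\to0$.

\emph{Identification of the path.} Iterating the second bound in eqn.~\eqref{eq:rec} gives
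\begin{equation}\label{eq:duhamel}
|r''_t-(I-\eta\tau^2K)^tr_0''|\le\eta\tau\omega\sum_{j<t}(1-\eta\lambda\tau^2)^{t-1-j}\ell_j\le\tau\omega S_t=o(\eps).
\end{equation}
As $x\downarrow0$, we have $1-(1-x)^t=(1+o(1))(1-e^{-xt})$ uniformly in $t$. With eqn.~\eqref{eq:r0}, this proves the formula for $Pr_t$.

Let $\hat w_t=-\eta\sum_{j<t}Er_j$. Then $|(I-P)\hat w_t|\le S'_t$. Summing the first inequality of eqn.~\eqref{eq:duhamel} over time gives
\[
\big|P\hat w_t+\tau^{-1}K^{-1}\big(I-(I-\eta\tau^2K)^t\big)r_0''\big|\le\omega S_t/\lambda .
\]
So $\hat w_t=w_t+o(\theta_t+\sqrt\eps)$, by eqns.~\eqref{eq:r0} and \eqref{eq:length}. Eqn.~\eqref{eq:tube} gives $|A(t)-L^{-1}G\hat w_t|\lesssim hS_t$. Since $B$ is linear and $|B(w)|=O(|w|)$, the remaining claim follows.
\end{proof}

\section{The spectrum}

Eqn.~\eqref{eq:JJ} and Result~\ref{res:traj} reduce the problem to the symmetric matrix
\[
X(\tau,w)=\frac1{\sqrt L}\sum_mX_m,\qquad X_m=\tau M_m(u)+B_m(w).
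\]
In this section $\tau\ge0$ and $w\in\ker Q$ are free parameters.

We use the spectrum universality theorem of Brailovskaya and van Handel \cite{bvh}. Let $X$ be the sum of a deterministic symmetric $N\times N$ matrix and independent centred symmetric matrices of norm at most $R$. Let $X^{\rm G}$ be an independent Gaussian matrix with the same mean and covariance. Put
\[
\sigma^2=\|\E(X-\E X)^2\|,\qquad\sigma_*^2=\sup_{|x|=|x'|=1}\E|\langle x,(X-\E X)x'\rangle|^2 .
\]
Then for every $p\ge0$, with probability at least $1-Ne^{-p}$, the Hausdorff distance between the spectra of $X$ and $X^{\rm G}$ is at most
\begin{equation}\label{eq:bvh}
C\big(\sigma_*p^{1/2}+R^{1/3}\sigma^{2/3}p^{2/3}+Rp\big),
\end{equation}
where $C$ is universal.

\begin{result}\label{res:rmt}
With high probability the following hold uniformly in $(\tau,w)$.
\begin{enumerate}
\item[(i)] $|X-N^{-1}(\tr X)I|^2=(1+o(1))\big(2N\tau^2+\frac13w^TKw\big)$.
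\item[(ii)] $\Lambda(\tau,w)-o(\tau+|w|)\le\lambda_{\max}(X)\le C(\tau+|w|)$. Where $|w|/\tau$ is bounded, $\lambda_{\max}(X)=\Lambda(\tau,w)+o(\tau)$.
\item[(iii)] At most $d+1$ eigenvalues of $X$ exceed $2\sqrt2\,\tau+o(\tau+|w|)$.
\end{enumerate}
\end{result}

\begin{proof}
By Result~\ref{res:init}, $|X(1,0)|^2=(2+o(1))N$, $\|X(1,0)\|\lesssim1$ and $|\tr X(1,0)|\lesssim\sqrt N$. The matrix $X(0,w)=B(w)$ has bounded rank, and its norm is given by Result~\ref{res:init}(iv). The cross term in $|X|^2$ is therefore $\lesssim\tau|w|$, and $(\tr X)^2/N\lesssim\tau^2+|w|^2/N$. Both are $o(N\tau^2+|w|^2)$, which proves (i).

By homogeneity we may now take $\tau+|w|=1$. First fix $(\tau,w)$, and split each $X_m$ into blocks along $S\oplus S^\perp$.

\emph{The blocks.} For $x,x'\in S$ we have $\E\,g_xg_{x'}(1-g_u^2)=-2(x\cdot u)(x'\cdot u)$. The $S\times S$ block of $B_m(w)$ is $\lesssim N^{-1/2}$. So the $S\times S$ block of $X$ is $-2\tau\sqrt L\,uu^T+o(1)$.

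The $S^\perp\times S^\perp$ block $H_m$ of $X_m$ comes from $\tau M_m(u)$ alone. It satisfies $|\tr H_m|\lesssim\sqrt N$ and $|H_m|^2/N=2\tau^2+o(1)$.

Let $C_m:S\to S^\perp$ be the off-diagonal block of $X_m$. Take a unit vector $x=v_0e+v$, with $v\in\R^d$ orthogonal to $u$. Up to an error $\lesssim N^{-1/2}$, we have $C_mx=[\pi_m]_m$, where
\[
\pi_m=\tau(1-g_u^2)(v_0g_e+g_v)+\frac{v_0}2\Big(1-\frac mL\Big)\sum_iw_i\psi_0(g_{u_i},\beta)+\frac m{2L}\,g_e\sum_iw_i(u_i\cdot v)(1-g_{u_i}^2).
\]
By eqn.~\eqref{eq:moments},
\begin{align*}
\E\pi_m^2={}&2\tau^2(v_0^2+|v|^2)+2\tau v_0T_w(u,u,v)\\
&+\frac{v_0^2}4\Big(1-\frac mL\Big)^2\Big(\frac23|T_w|^2+\frac43(\one^Tw)^2\Big)+\frac{m^2}{2L^2}|T_w(v,\cdot,\cdot)|^2 .
\end{align*}
Averaging over $m$ gives $L^{-1}\sum_m|C_mx|^2=\Gamma(v_0,v)+o(1)$.

\emph{The Gaussian model.} Let $X_\perp$ be the compression of $X$ to $u^\perp$. By the invariance, we may condition on the $X_m$ and replace them by $V_m^TX_mV_m$. These are independent matrices of norm $O(\log N)$.

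The rows of $V_m^TC_m$ are centred and uncorrelated, each with covariance $C_m^TC_m/N'$. The covariance of $V_m^TH_mV_m$ is a multiple of the identity on traceless symmetric matrices, by irreducibility. The two blocks are uncorrelated, as one sees by changing the sign of $V_m$ on $S^\perp$. So, up to $o(1)$ in operator norm, the Gaussian model of $X_\perp$ is
\[
\begin{pmatrix}0&\hat C^T\\ \hat C&\hat H\end{pmatrix}.
\]
Here $\hat H$ is a GOE matrix whose limiting semicircle law has variance $2\tau^2$. The matrix $\hat C$ is independent of it and has independent Gaussian rows of covariance $\Gamma/N'$.

In eqn.~\eqref{eq:bvh} we have $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $R=O(L^{-1/2}\log N)$. With $p=2\log N$ the bound is $o(1)$, because $L\ge(\log N)^7$. The same argument applies to the $S^\perp$ block alone, whose norm is thus $2\sqrt2\,\tau+o(1)$. Interlacing gives (iii).

\emph{The top eigenvalue.} What remains is the standard outlier calculation \cite{bgn}; the resulting function also appears in \cite{adk}. For $z>2\sqrt2\,\tau$, let $\mathsf g(z)$ be the Stieltjes transform of the semicircle law. It is decreasing and satisfies $z=1/\mathsf g+2\tau^2\mathsf g$ and $2\tau^2\mathsf g^2<1$. By independence, $\hat C^T(z-\hat H)^{-1}\hat C\to\mathsf g(z)\Gamma$ in probability.

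By the Schur complement, the top eigenvalue is below $z$ with high probability if $z>\gamma\,\mathsf g(z)$, and above $z$ if $z<\gamma\,\mathsf g(z)$. It is always at least $\lambda_{\max}(\hat H)$. The equation $z=\gamma\,\mathsf g(z)$ is equivalent to $\mathsf g^{-2}=\gamma-2\tau^2$. It has a solution exactly when $\gamma>4\tau^2$, and then $z=\gamma/\sqrt{\gamma-2\tau^2}$. Hence $\lambda_{\max}(X_\perp)=\Lambda(\tau,w)+o(1)$.

\emph{Uniformity and the direction $u$.} Put $X^\circ=X+2\tau\sqrt L\,uu^T$. Its off-diagonal block has norm $O(1)$ by Result~\ref{res:init}(ii) and (iii), so $\|X^\circ\|=O(1)$. Since $X^\circ$ is linear in $(\tau,w)$, the eigenvalues of its compressions are $O(1)$-Lipschitz in these parameters. A finite net makes the estimates above uniform.

Clearly $\lambda_{\max}(X_\perp)\le\lambda_{\max}(X)\le\|X^\circ\|$. For a unit vector $x$ with $x\cdot u=b$,
\[
x^TXx\le\lambda_{\max}(X_\perp)+C|b|-2\tau\sqrt L\,b^2\le\lambda_{\max}(X_\perp)+\frac{C^2}{8\tau\sqrt L}.
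\]
The last term is $o(1)$ when $\tau$ is bounded below. This proves (ii).
\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
Part (a) and the last sentence are contained in Result~\ref{res:traj}. Since $\|\tilde J-I\|\lesssim h$, all singular values are $1+o(1)$. By eqn.~\eqref{eq:JJ} and Result~\ref{res:traj}, the matrix $\tilde J\tilde J^T-I-2X(\tau,w_t)$ has operator norm $o(\rho_t)$ and Frobenius norm $o(\tau\sqrt N+\rho_t)$. The quantity $\sqrt N\sigma_{JJ^T}$ is the Frobenius norm of the traceless part of $\tilde J\tilde J^T$, so Result~\ref{res:rmt}(i) gives (b). Weyl's inequality, Result~\ref{res:rmt}(ii) and (iii), and $\sqrt{1+2x}=1+x+O(x^2)$ give (c).
\end{proof}

\section{The optimum}\label{sec:opt}

For larger $q$, the conditioning is already worse than optimal before training starts.

\begin{result}\label{res:large}
Assume \eqref{eq:regime} and $N^\delta\sqrt\eps\le q\le1$. With high probability, $\smax\ge1+cq$ and $\sigma^2_{JJ^T}\ge cq^2$ at initialization.
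\end{result}

\begin{proof}
Let $e_j$ be a coordinate vector. The first layer maps the input perturbation $(O^1)^Te_j$ to $\sigma_w\phi'(h^1_j)e_j$. We show that the other layers barely change its length.

Let $x$ be the state entering a layer, and $\xi$ the unit direction of the perturbation. Put $\Delta_1=|x|^2/(N\nu)-1$ and $\Delta_2=x\cdot\xi/\sqrt{N\nu}$. After the first layer, both are $O(LN^{-1/2})$ for all $j$, with high probability.

Let $O$ and $b$ be the fresh orthogonal matrix and bias. We compare the coordinates of $(\sigma_wOx+b,\sqrt NO\xi)$ with a centred Gaussian pair $(H,g)$ having
\[
\E H^2=q'=q+\sigma_w^2\nu\Delta_1,\qquad\E g^2=1,\qquad\E Hg=\sigma_w\sqrt\nu\,\Delta_2 .
\]
Consider $\phi(H)^2/\nu$, $\sigma_w^2\phi'(H)^2g^2$ and $\sigma_w\phi(H)\phi'(H)g/\sqrt\nu$ as functions of $(H/\sqrt q,g)$. They and their gradients grow at most quadratically, uniformly in $q\le1$. As in Result~\ref{res:init}(ii), their averages over the coordinates are within $O(LN^{-1/2})$ of their Gaussian means, except with probability $O(L^{-2})$.

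We bound the three means. The function $\E\phi(\sqrt{q'}Z)^2$ increases in $q'$, and its ratio to $q'$ decreases. Also $\sigma_w^2\nu\le q$, by the Gaussian Poincar\'e inequality. Therefore $|\E\phi(H)^2/\nu-1|\le|\Delta_1|$. Regressing $g$ on $H$ and using criticality gives
\[
\sigma_w^2\E\,\phi'(H)^2g^2=1+O(|\Delta_1|+\Delta_2^2).
\]
Finally, $0\le H\phi(H)\phi'(H)\le\phi(H)^2$, so
\[
\frac{\sigma_w}{\sqrt\nu}\,|\E\,\phi(H)\phi'(H)g|=\frac{\sigma_w^2|\Delta_2|}{q'}\,\E\,H\phi(H)\phi'(H)\le|\Delta_2|\,(1+O(|\Delta_1|)).
\]
By induction over the layers, $\Delta_1$ and $\Delta_2$ stay $O(L^2N^{-1/2})$, and the squared length changes by a total factor $1+O(L^3N^{-1/2})$. For each $j$ this fails with probability $O(1/L)$.

By Markov's inequality, with high probability all but $o(N)$ diagonal entries of $O^1J^TJ(O^1)^T$ equal $\sigma_w^2\phi'(h_j^1)^2+o(q)$. Here we used $q\ge N^{-1/2+6\delta}$. The empirical law of the $h_j^1/\sqrt q$ tends to the standard normal law. Moreover $1+cq\le\sigma_w^2\le1+Cq$ and $1-2x^2\le\phi'(x)^2\le(1+2x^2)^{-1}$. So, for a smaller constant $c$, a positive fraction of the diagonal entries exceed $1+cq$ and a positive fraction are below $1-cq$. The top eigenvalue of a symmetric matrix is at least its largest diagonal entry, and the variance of its eigenvalues is at least that of its diagonal entries. Both claims follow.
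\end{proof}

\begin{proof}[Proof of Result~\ref{res:opt}]
We have $\Lambda\ge\max(2\sqrt2\,\tau,\sqrt\gamma)$ and $\gamma\ge\Gamma(1,0)\ge w^TKw/24$. With homogeneity and continuity this gives $\Lambda(\tau,w)\asymp\tau+|w|$. The path $\alpha(s)$ is continuous and has a nonzero limit as $s\to\infty$. So $D$ is continuous and $D(\kappa)\asymp\kappa+1/\kappa$.

(a) If $0<\kappa<\infty$, then every step is covered by Result~\ref{res:main}, with $\theta_t=O(\tau)$ and $\rho_t=O(\sqrt\eps)$. The values of $s$ form a grid of mesh $\eta\tau^2\to0$. So eqn.~\eqref{eq:smax} gives the limit $D(\kappa)$.

Now let $\kappa$ be $0$ or $\infty$. By passing to subsequences, we may treat two cases separately. If $q>N^\delta\sqrt\eps$, Result~\ref{res:large} gives $\Delta/\sqrt\eps\to\infty$. Otherwise put $\bar\theta=\min(\eps/\tau,N^{-\delta})$. The increments of $\theta_t$ are at most $\eta\eps\tau=o(\bar\theta)$, so some step has $\bar\theta/2\le\theta_t\le\bar\theta$. Since $\tau+\bar\theta\ge\sqrt\eps$, the lower bound in Result~\ref{res:main}(c) at this step gives
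\begin{equation}\label{eq:lower}
\Delta\ge c\big(\tau+\min(\eps/\tau,N^{-\delta})\big)
\end{equation}
with high probability, whenever $q\le N^\delta\sqrt\eps$. For $\kappa\in\{0,\infty\}$, the right side divided by $\sqrt\eps$ diverges.

(b) If $0<\kappa<\infty$, then $\eps/\tau\asymp N^{1/4}\sqrt\eps\le N^{-2\delta}$. So every step is covered, and the error in eqn.~\eqref{eq:var} is $o(\tau)$. Diagonalizing $K$ shows that $\alpha(s)^TK\alpha(s)$ increases to $Y^2$. Hence
\[
V=(1+o(1))\Big(8\tau^2+\frac{4\eps^2Y^2}{3N\tau^2}\Big),
\]
which is the stated limit. It is smallest at $\kappa^4=Y^2/6$, where the two terms are equal.

Let $\kappa$ be $0$ or $\infty$. If $q>N^\delta\sqrt\eps$, then $V\ge cq^2\ge c\eps$ by Result~\ref{res:large}. Otherwise eqn.~\eqref{eq:var}, at the step chosen in (a), gives $V\ge c(\tau^2+\bar\theta^2/N)$. In both cases $\sqrt N\,V/\eps\to\infty$, where in the second we use $N^{-\delta}\ge N^{\delta}\cdot N^{1/4}\sqrt\eps$.
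\end{proof}

\end{document}
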